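# Distributed Policy Gradient for Networked Linear Quadratic Control: Divergence at Every Range and a Sharp Condition for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed policy gradient, each agent acts on the states within $r$ hops and learns from $Q$ functions truncated at $\kappa$ hops. Since the truncation error decays exponentially, one expects near-optimality once both ranges are large. We show that this is false. On a fixed, uniformly stable line network, the method started at the zero gain drives the cost to infinity for all $3\le\kappa\le r$ and every step size. The cause is that the derivative of the truncation error does not decay with $\kappa$. We then show that the method converges when $\kappa$ exceeds $r$ by an additive constant. Averaging the gradient over a constant number of truncation radii removes the need for this margin. In both cases, after a short warm-up, the iterates converge linearly to a controller whose gap is exponentially small in $\kappa$ and $r$. The guarantee allows arbitrarily strong coupling on graphs of subexponential growth, and its constants do not depend on the network size. Homogeneous networks need no warm-up.

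## I. Introduction

Scalable reinforcement learning on networks rests on the observation that an agent's $Q$ function depends only weakly on distant agents [2], [3]. Yan and Shen [1] applied this idea to the networked linear quadratic regulator (LQR), and separated the control range $r$ from the communication range $\kappa$. They bounded the gap to the centralized optimum by terms exponentially small in $\kappa$ and $r$. Their theorem assumes that an Exponential Decay Property holds throughout the run, and their checkable condition for it requires weak interaction. They left the relaxation of this condition open. Olsson et al. [4] proposed a closely related method with $\kappa=r$ and left its convergence open.

The optimal gain is exponentially localized under standard stabilizability and detectability conditions [5]. This suggests that distributed policy gradient should work on any well-conditioned network once $\kappa$ and $r$ are large. We show that the outcome also depends on the difference $\kappa-r$.

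At the optimum, the first-order effects of a gain perturbation on the local $Q$ functions cancel when summed over the agents. If the perturbation connects two agents about $\kappa$ hops apart, truncation keeps only part of this sum. The remainder is of order one however large $\kappa$ is, and it can make the optimum repelling.

Our contributions are as follows.

- *Divergence at Every Range.* We give a system on which the algorithms of [1] and [4] diverge exponentially whenever $3\le\kappa\le r$, although every iterate is stabilizing. For every fixed margin $\kappa-r$, some system still diverges (Theorem 1). The instability also occurs with exact local $Q$ functions (Theorem 2).
- *An Additive Margin Suffices.* Convergence holds when $r$ and $\kappa-r$ exceed a constant determined by the conditioning of the system and the growth of the graph. No decay property or weak coupling is assumed (Theorem 3).
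- *Tapering Removes the Margin.* Averaging over a constant number of truncation radii gives the same guarantee for all large $\kappa$ and $r$, including $\kappa=r$, without enlarging the communication range (Theorem 3).

**Notation.** We write $d(i,j)$ for graph distance and $\mathcal N_i^k$ for the ball of radius $k$ around agent $i$. The block of a matrix $X$ belonging to agents $a,b$ is $X_{ab}$. The space $\mathcal M^r$ consists of the matrices with $X_{ab}=0$ for $d(a,b)>r$, and $\Pi_r$ is the projection onto it. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $\alpha\ge0$, let

$$|X|_\alpha=\max\Big\{\max_a\sum_b e^{\alpha d(a,b)}\|X_{ab}\|_F,\ \max_b\sum_a e^{\alpha d(a,b)}\|X_{ab}\|_F\Big\}.$$

This norm is submultiplicative, is invariant under transposition, and dominates $\|\cdot\|$. It satisfies $|\Pi_rX|_0\le|X|_0$ and $|X-\Pi_rX|_0\le e^{-\alpha r}|X|_\alpha$.

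## II. Related Work

### A. Learning-based Control

Centralized policy gradient converges globally for LQR [8]. Under general sparsity constraints, the guarantees in [9], [10] concern stationary points. Near-optimal localized controllers are constructed from the model in [5]–[7]. Mazumdar et al. [11] showed that policy gradient can avoid Nash equilibria of general-sum linear quadratic games.

### B. Multi-agent Reinforcement Learning

Truncated $Q$ functions were developed in [2], [3]. For discounted problems with $r$-hop policies and nearest-neighbor dynamics, Lin et al. [12] bound the truncation error by a multiple of $\gamma^{\kappa/(r+1)}$, where $\gamma$ is the discount factor. This is small when $\kappa$ is a large multiple of $r$. Localized policy iteration [13] takes $\kappa=r$ and relies on entropy regularization. Recent guarantees for continuous spaces [14] remain conditional on a decay assumption.

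### C. Comparison with Prior Work

The closest works are [1] and [4]. Both control the size of the truncation error. We also control its derivative, which decides whether the learning dynamics are stable. The instability in [11] arises between agents with different objectives. Ours arises in a cooperative problem where the gradient estimate is exact at the optimum.

Several tools are borrowed. Conjugation by exponential weights is due to Combes and Thomas [15]. Lemma 1 is a parametric version of the decay theorem in [5]. Tapering is classical in Fourier analysis and covariance estimation [16]. The warm-up is a continuation method in the spirit of [17], [18].

## III. Preliminaries and Background

### A. Problem Formulation

There are $n$ agents on a connected graph, with dynamics and policy

$$x(t+1)=Ax(t)+Bu(t)+\nu(t),\qquad u(t)\sim N(-Kx(t),\sigma_0^2I).$$

The noise $\nu(t)\sim N(0,\Phi)$ is i.i.d., and $\sigma_0>0$. Put $\Psi=\Phi+\sigma_0^2BB^\top$ and $z=(x,u)$. Agent $j$ has cost

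$$c_j=x^\top Q_jx+u^\top R_ju=z^\top W_jz,$$

where $Q_j\succeq0$ involves only the states in $\mathcal N_j^1$, and $R_j\succeq0$ involves only $u_j$. Let $Q=\sum_jQ_j$ and $R=\sum_jR_j$. The stationary mean of $\sum_jc_j$ is $J(K)$, and $K^*$ is its unconstrained minimizer.

**Assumption 1.** There are an integer $L\ge1$ and a finite function $\mathcal Z$ with the following properties.

(a) Local dimensions are at most $L$. We have $A,\Phi\in\mathcal M^1$ and $B\in\mathcal M^0$. The norms of $A,B,\Psi,Q_j,R_j$ are at most $L$, and $Q,R,\Psi\succeq I/L$.

(b) The initial gain satisfies $K_0\in\mathcal M^L$, $\|K_0\|\le L$ and $\|(A-BK_0)^t\|\le Le^{-t/L}$.

(c) $\sum_je^{-\beta d(i,j)}\le\mathcal Z(\beta)$ for all $i$ and all $\beta>0$.

Condition (c) expresses subexponential growth. It holds uniformly on lines, cycles and grids of fixed dimension. Unless stated otherwise, constants depend only on $L$ and $\mathcal Z$. The positive constants $c,C$ may change from line to line.

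### B. Critical Concepts in LQR and RL

For a stabilizing gain $K$, set

$$G=[A\ \ B],\qquad T=\begin{bmatrix}I\\-K\end{bmatrix},\qquad F=GT=A-BK,\qquad V=TG.$$

The stationary state covariance is $\Xi=\sum_{t\ge0}F^t\Psi(F^t)^\top$. Up to an additive constant, the local $Q$ function is $Q^j(z)=z^\top H^jz$, where

$$H^j=\sum_{t\ge0}(V^t)^\top W_jV^t. \tag{1}$$

Thus $Q^j$ is the sum of $c_j$ along the noiseless trajectory from $z$.

Write $H=\sum_jH^j$, and let $\mathcal E(X)=X_{uu}K-X_{ux}$. We use two standard identities [8]:

$$\nabla J(K)=2\mathcal E(H)\Xi,\qquad J(K)-J(K^*)=\operatorname{tr}\big(\Xi_K(K-K^*)^\top S(K-K^*)\big), \tag{2}$$

where $S$ is $H_{uu}$ evaluated at $K^*$.

## IV. Main Results

### A. Localized Gradient Approximation

Agent $i$ uses the estimator of [1], with the factor $1/n$ absorbed in the step size:

$$h_i^\kappa(K)=\sum_{j\in\mathcal N_i^\kappa}\mathbb E\big[\hat Q^j\,\nabla_{K_i}\log\pi_{K_i}\big]=-\sum_{j\in\mathcal N_i^\kappa}\mathbb E\big[\partial_{u_i}\hat Q^j\;x_{\mathcal N_i^r}^\top\big]. \tag{3}$$

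Here $\pi_{K_i}$ is the density of $u_i$ given $x$, and expectations are stationary. The second equality is Gaussian integration by parts. We consider three critics $\hat Q^j$.

- **(Z)** The variables outside $\mathcal N_j^\kappa$ are set to zero in $Q^j$. This is allowed in [1] and is the choice in [4].
- **(S)** Those variables are averaged under their stationary conditional law.
- **(E)** The exact function $Q^j$ is used, so only the sum over $j$ is truncated.

For $1\le w\le\kappa$, define the *tapered* estimator

$$h=\frac1w\sum_{k=\kappa-w+1}^{\kappa}h^k .$$

For (Z) and (E), formula (3) gives $h=\Pi_rg$, where

$$g(K)=2\mathcal E(\hat H)\Xi,\qquad \hat H_{ab}=\sum_j\theta(\rho)\,H^j_{ab},\qquad \theta(\rho)=\min\Big\{1,\frac{(\kappa+1-\rho)_+}{w}\Big\}. \tag{4}$$

The argument is $\rho=\max\{d(a,j),d(b,j)\}$ for (Z) and $\rho=d(a,j)$ for (E). Formula (4) defines $g$ for every stabilizing gain.

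### B. Distributed Policy Gradient

For $\lambda\in[0,1]$, define the locally computable costs

$$c_j^\lambda=\lambda c_j+(1-\lambda)\|u_j+(K_0x)_j\|^2=z^\top W_j^\lambda z .$$

> **Algorithm 1.** Start from $K(0)=K_0$. One update is $K\leftarrow K-\eta h(K)$.
>
> 1. *Optional warm-up.* For $\lambda=1/N_0,2/N_0,\dots,1$, perform $\lceil\tau_0/\eta\rceil$ updates with the costs $c_j^\lambda$.
> 2. Continue updating with the costs $c_j$.

We call the version with $w=1$ and no warm-up the *standard algorithm*. It is the algorithm of [1]. With critic (Z) and $\kappa=r$, it is also the update of [4] with exact truncated critics and exact expectations.

We will be able to skip the warm-up whenever the centralized method is itself well behaved, in the following sense.

**Assumption 2.** The flow $\frac{d}{d\tau}\bar K=-\nabla J(\bar K)$ with $\bar K(0)=K_0$ satisfies

$$\|(A-B\bar K(\tau))^t\|\le Le^{-t/L},\qquad \|\bar K(\tau)-K^*\|\le Le^{-\tau/L}.$$

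This assumption involves no locality. It holds for homogeneous networks by Corollary 1 below.

**Theorem 1 (Divergence).** For every integer $\ell\ge1$ there is a family of systems on the lines $\{-N,\dots,N\}$, independent of $\kappa$ and $r$, with these properties.

(i) Assumptions 1 and 2 hold with $K_0=0$ and constants depending only on $\ell$. Moreover, $K^*\in\mathcal M^1$.

(ii) Suppose $\ell+2\le\kappa\le N$ and $\kappa-r<\ell$. For every $\eta>0$, the standard algorithm with critic (Z) satisfies

$$(A-BK(t))^{\ell+4}=0,\qquad J(K(t))-J(K^*)\ge c_*(1+2\eta)^{2t}\qquad(t\ge0),$$

where $c_*>0$ depends only on $\ell,\kappa,r,N$.

The case $\ell=1$ covers all $3\le\kappa\le r$. The next result shows that a better critic does not remove the instability.

**Theorem 2 (Instability for all three critics).** There is a system of identical agents on the $n$-cycle, satisfying Assumption 1 uniformly in $n$, with $K^*=0$ and the following properties. Let $2\le\kappa\le r$ and $n\ge4\kappa$.

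(i) For each of (Z), (S) and (E), the gain $K^*$ is a fixed point of the standard update. The Jacobian there has at least $2n$ eigenvalues larger than $1+10\eta$.

(ii) Suppose $2\kappa$ divides $n$ and critic (E) is used. There is a 16-dimensional invariant subspace of gains on which the following holds for all but finitely many $\eta>0$. From almost every initial point, either some iterate is not stabilizing or

$$\limsup_{t\to\infty}\frac{J(K(t))-J(K^*)}{n}\ge c(\eta)>0 .$$

The constant $c(\eta)$ does not depend on $n$, $\kappa$ or $r$.

Both theorems are proved in Section V. The matching positive result is the following.

**Theorem 3 (Convergence).** Under Assumption 1, there are positive constants $m_0,N_0,\tau_0,\eta_0,\alpha,c,C$ with the following property. Run Algorithm 1 with critic (Z) or (E), step size $0<\eta\le\eta_0$, and

$$\min\{r,\ \kappa+1-w\}\ge m_0,\qquad \max\{w,\ \kappa+1-r\}\ge m_0. \tag{5}$$

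Use the warm-up, or skip it if Assumption 2 holds. Then:

(i) Every iterate satisfies $\|(A-BK(t))^k\|\le Ce^{-ck}$ for all $k\ge0$.

(ii) The iterates have a limit $K^\infty\in\mathcal M^r$, and $\|K(t)-K^\infty\|\le Ce^{-c\eta t}$.

(iii) The gap per agent satisfies

$$\frac{J(K(t))-J(K^*)}{n}\le C\big(e^{-c\eta t}+e^{-2\alpha r}+e^{-2\alpha(\kappa-w)}\big).$$

For $w=1$, condition (5) asks for an additive margin between $\kappa$ and $r$. Theorem 1 shows that this margin cannot be dropped, or replaced by a constant independent of the system. For $w=m_0$, condition (5) holds for all $r\ge m_0$ and $\kappa\ge2m_0$.

The proof of Theorem 3 has four steps.

1. Show that the optimal gains are localized and that the estimator has small bias at localized gains.
2. Bound the derivative of the truncation error.
3. Show that the update is a contraction on a ball whose radius is independent of $n$, $\kappa$ and $r$.
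4. Show that the iterates reach this ball.

Throughout the proof,

$$\mu=\max\{w,\kappa+1-r\},\qquad \varepsilon=e^{-\alpha r}+e^{-\alpha(\kappa+1-w)} .$$

By (5), both $1/\mu$ and $\varepsilon$ are small when $m_0$ is large. Lemmas 1–5 hold uniformly in $\lambda$, with $W_j^\lambda$ in place of $W_j$.

### C. Size and Sensitivity of the Truncation Error

Call a gain *regular* if $|K|_\alpha\le C$ and $|(A-BK)^t|_\alpha\le Ce^{-ct}$ for all $t$, with positive constants $\alpha\le1$, $c$ and $C$. Since $V^t=TF^{t-1}G$, a regular gain also satisfies $|V^t|_\alpha\le Ce^{-ct}$ and $|H|_\alpha+|\Xi|_\alpha\le C$.

**Lemma 1.** There are regular gains $K^*_\lambda$ with $K_0^*=K_0$, $K_1^*=K^*$ and $|K_\lambda^*-K_{\lambda'}^*|_0\le C|\lambda-\lambda'|$. At $K_\lambda^*$ we have $\mathcal E(H)=0$ and $S:=H_{uu}\succeq I/L$.

*Proof.* See Appendix B. ∎

**Lemma 2.** There is a constant $\delta_0>0$ such that the following holds at every regular gain $\bar K$.

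(a) On the ball $|K-\bar K|_0\le\delta_0$, we have $|F^t|_0\le Ce^{-ct}$. On this ball, $g$, $\nabla J$, $\Xi$ and their first two derivatives are bounded by $C$ in $|\cdot|_0$.

(b) At $\bar K$, we have $|\hat H-H|_0\le C\varepsilon$ and $|\Pi_rg-\nabla J|_0\le C\varepsilon$.

*Proof.* By Lemma 7(c) in Appendix A, $|F^t|_0+|V^t|_0\le Ce^{-ct}$ for all complex $K$ with $|K-\bar K|_0\le2\delta_0$. Since $0\le\theta\le1$,

$$\|\hat H_{ab}\|_F\le\sum_t\sum_{a',b'}\|(V^t)_{a'a}\|_F\Big(\sum_j\|(W_j)_{a'b'}\|_F\Big)\|(V^t)_{b'b}\|_F. \tag{6}$$

Each $W_j$ is bounded and supported in $\mathcal N_j^L$, so the matrix in parentheses has bounded row and column sums. Hence $\hat H$, $H$ and $\Xi$ are bounded holomorphic functions on the complex ball. Cauchy's estimates give (a).

A term of (6) contributes to $H-\hat H$ only if $\rho>\kappa+1-w$. This forces $d(a,a')+d(b,b')>\kappa+1-w-2L$. Therefore, at $\bar K$,

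$$|\hat H-H|_0\le Ce^{-\alpha(\kappa+1-w)}\sum_t|V^t|_\alpha^2\le C\varepsilon .$$

The second bound in (b) follows because $|\nabla J(\bar K)|_\alpha\le C$. ∎

The next lemma is the only place where the margin or the taper is needed.

**Lemma 3.** At $K_\lambda^*$, for every $D\in\mathcal M^r$,

$$\big|g'[D]-2SD\Xi\big|_0\le C(\mu^{-1}+\varepsilon)|D|_0 .$$

*Proof.* First we show that

$$|\theta(\rho)-\theta(\rho_0)|\le|\rho-\rho_0|/\mu\qquad\text{for }\rho\ge0,\ 0\le\rho_0\le r. \tag{7}$$

If $\mu=w$, this is the Lipschitz bound for $\theta$. If $\mu=\kappa+1-r\ge w$, then $\theta(\rho_0)=1$ and $1-\theta(\rho)\le(\rho-r)_+/\mu$. This proves (7).

Put $E^j=\mathcal E(H^j)$ and $Y_t=GV^t$. Differentiating $H^j=W_j+V^\top H^jV$ gives

$$(H^j)'[D]=\sum_{t\ge0}\Big((E^jY_t)^\top DY_t+\big((E^jY_t)^\top DY_t\big)^\top\Big). \tag{8}$$

By Lemma 1, $\sum_jE^j=0$. In particular, $H'[D]=0$.

By (4) and (8), $\hat H'[D]$ is the sum of one matrix and the transpose of another, each with $(a,b)$ block of the form

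$$\sum_{t,i,k}\ \sum_j\theta(\rho)\,[E^jY_t]_{ia}^\top\,D_{ik}\,[Y_t]_{kb}. \tag{9}$$

Here $\rho$ is one of $d(a,j)$, $d(b,j)$ or their maximum. Set $\rho_0=0$ in the first case and $\rho_0=d(i,k)$ in the other two. Then $\rho_0\le r$ whenever $D_{ik}\ne0$. The triangle inequality gives

$$|\rho-\rho_0|\le\varrho:=d(a,j)+d(j,i)+d(k,b).$$

The number $\rho_0$ does not depend on $j$, and $\sum_jE^j=0$. We may therefore replace $\theta(\rho)$ in (9) by $\theta(\rho)-\theta(\rho_0)$, which by (7) has absolute value at most $\varrho/\mu$.

Regularity and (1) give $\|H^j_{ab}\|_F\le Ce^{-\alpha(d(a,j)+d(b,j))}$. Consequently,

$$\|[E^jY_t]_{ia}\|_F\le Ce^{-\alpha(d(i,j)+d(a,j))},\qquad \|[Y_t]_{kb}\|_F\le Ce^{-ct}e^{-\alpha d(k,b)} .$$

Using $\varrho e^{-\alpha\varrho}\le Ce^{-\alpha\varrho/2}$, the norm of (9) is at most

$$\frac C\mu\sum_{j,i,k}e^{-\alpha\varrho/2}\|D_{ik}\|_F .$$

Summing over $b$, or over $a$, gives $|\hat H'[D]|_0\le C\mathcal Z(\alpha/2)^3|D|_0/\mu$.

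Finally, since $\mathcal E(H)=0$,

$$g'[D]-2SD\Xi=2\mathcal E(\hat H'[D])\Xi+2(\hat H-H)_{uu}D\Xi+2\mathcal E(\hat H-H)\,\Xi'[D].$$

Lemma 2 bounds the last two terms by $C\varepsilon|D|_0$. ∎

### D. Stability and Contraction Guarantee

Let $\mathcal LD=2\Pi_r(SD\Xi)$ on $\mathcal M^r$, with $S$ and $\Xi$ evaluated at $K_\lambda^*$. Contraction in the Frobenius norm alone would cost a factor depending on $n$, so we transfer it to $|\cdot|_0$.

**Lemma 4.** If $\eta$ is below a constant, then $|(I-\eta\mathcal L)^tD|_0\le Ce^{-c\eta t}|D|_0$ for all $D\in\mathcal M^r$.

*Proof.* In the Frobenius inner product, $\mathcal L$ is self-adjoint with spectrum in $[c,C]$. So $I-\eta\mathcal L$ has norm at most $1-c\eta$.

Let $U_i$ multiply the coordinates of agent $a$ by $e^{d(a,i)}$. Fix $i,k$ and let $\mathcal UD=U_i^sDU_k^s$. This map commutes with $\Pi_r$, so

$$\mathcal U\mathcal L\mathcal U^{-1}D=2\Pi_r\big(U_i^sSU_i^{-s}\,D\,U_k^{-s}\Xi U_k^s\big).$$

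By Lemma 7(b), this operator differs from $\mathcal L$ by at most $Cs$. For a small constant $s$, the operator $\mathcal U(I-\eta\mathcal L)\mathcal U^{-1}$ therefore has norm at most $1-c\eta/2$. If $D$ is supported on the single block $(i,k)$, it follows that

$$\big\|[(I-\eta\mathcal L)^tD]_{ab}\big\|_F\le e^{-c\eta t/2}e^{-s(d(a,i)+d(b,k))}\|D_{ik}\|_F .$$

Sum over the blocks of a general $D$, and then over $a$ or $b$. This proves the claim with $C=\mathcal Z(s)^2$. ∎

**Lemma 5.** There is a constant $\delta_1>0$ such that the following holds when $m_0$ is large and $\eta_0$ is small. The update for the costs $c_j^\lambda$ has a fixed point $K_\lambda^\infty\in\mathcal M^r$ with $|K_\lambda^\infty-K_\lambda^*|_0\le C\varepsilon$. If $K(0)\in\mathcal M^r$ and $|K(0)-K_\lambda^*|_0\le\delta_1$, then

$$|K(t)-K_\lambda^*|_0\le\delta_0,\qquad |K(t)-K_\lambda^\infty|_0\le Ce^{-c\eta t}.$$

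*Proof.* Let $c_1$ be the rate in Lemma 4. On $\mathcal M^r$, define

$$|D|_*=\sup_{t\ge0}e^{c_1\eta t}|(I-\eta\mathcal L)^tD|_0 .$$

Then $|D|_0\le|D|_*\le C|D|_0$, and $I-\eta\mathcal L$ contracts $|\cdot|_*$ by the factor $e^{-c_1\eta}$.

Consider the $|\cdot|_*$ ball of radius $\delta$ around $\Pi_rK_\lambda^*$. Its points are within $\delta+C\varepsilon$ of $K_\lambda^*$ in $|\cdot|_0$. By Lemmas 2 and 3, the derivative of the update on this ball has norm at most

$$e^{-c_1\eta}+C\eta(\delta+\varepsilon+\mu^{-1}).$$

Fix a small constant $\delta\le\delta_0/2$, and then take $m_0$ large, so that this is at most $1-c_1\eta/4$ and $\delta+C\varepsilon\le\delta_0$.

By Lemma 2, the update moves the center by at most $C\eta\varepsilon$. For small $\varepsilon$ it therefore maps the ball into itself. The contraction principle gives a fixed point within $C\varepsilon$ of the center, and the stated rate. The equivalence of the two norms provides $\delta_1$. ∎

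### E. Convergence and Degradation Quantification

**Lemma 6.** Under Assumptions 1 and 2, the gains $\bar K(\tau)$ are regular uniformly in $\tau$, and $|\bar K(\tau)-K^*|_0\le Ce^{-c\tau}$.

*Proof.* See Appendix B. ∎

We take $\alpha$ small enough for both Lemma 1 and Lemma 6.

*Proof of Theorem 3.* Take $m_0\ge L$, so that $K_0\in\mathcal M^r$.

*With the warm-up.* By Lemma 1, choose $N_0$ so that consecutive gains $K_\lambda^*$ are within $\delta_1/2$. By Lemma 5, choose $\tau_0$ and $m_0$ so that a stage starting within $\delta_1$ of $K_\lambda^*$ ends within $\delta_1/2$ of it. Since $K(0)=K_0^*$, induction shows that Lemma 5 applies at every stage, including $\lambda=1$.

*Without the warm-up.* By Lemma 6, choose a constant $\tau_1$ such that $|\bar K(\tau)-K^*|_0\le\delta_1/2$ for $\tau\ge\tau_1$. Put $e_t=|K(t)-\bar K(\eta t)|_0$. As long as $e_t\le\delta_0$, Lemma 2 applied along the flow gives

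$$e_{t+1}\le(1+C\eta)e_t+C\eta(\varepsilon+\eta),\qquad e_0=0 .$$

The term $C\eta\varepsilon$ is the bias at $\bar K(\eta t)$, and $C\eta^2$ is the Euler discretization error. Hence $e_t\le C(\varepsilon+\eta)$ for $t\le\lceil\tau_1/\eta\rceil$. For large $m_0$ and small $\eta_0$, this is below $\min\{\delta_0,\delta_1/2\}$. Lemma 5 with $\lambda=1$ then applies from time $\lceil\tau_1/\eta\rceil$ onward.

In both cases every iterate is within $\delta_0$ of a regular gain, so Lemma 2(a) gives (i). The final contraction begins after at most $C/\eta$ steps. This gives (ii), together with

$$|K(t)-K^*|_0\le C(e^{-c\eta t}+\varepsilon).$$

By (2), $J(K(t))-J(K^*)\le Cn\|K(t)-K^*\|^2$, which proves (iii). ∎

**Corollary 1.** Let Assumption 1 hold. Suppose orthogonal changes of the state and input coordinates split $(A,B,Q,R,\Psi,K_0)$ into a direct sum of systems of dimension at most $L$. Then Assumption 2 holds with a larger constant, and Theorem 3 applies without the warm-up.

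*Proof.* The centralized flow preserves the direct sum. In each summand, let $P$ be the value matrix of the current gain. The quantity $\operatorname{tr}(P\Psi)$ is initially at most $C$ and decreases. Thus $Q\preceq P\preceq CI$, and $F^\top PF\preceq P-Q$ gives uniform stability.

The gradient domination inequality of [8] states that

$$J(K)-J(K^*)\le\frac{\|\Xi_{K^*}\|}{\sigma_{\min}(\Psi)^2\sigma_{\min}(R)}\|\nabla J(K)\|_F^2 .$$

So the gap in each summand is at most $Ce^{-c\tau}$. By (2), its gain converges exponentially. Taking the maximum over summands proves the claim. ∎

The corollary covers identical agents coupled through a symmetric matrix, and periodic systems on cycles and tori, when $K_0$ has the same structure. It includes the line, circle and grid experiments of [1].

**Remark 1.** The term $C/\mu$ in Lemma 3 is linear in the matrices $E^j$, which measure how much the individual costs disagree at the common optimum. It vanishes for fully decoupled agents. This explains why the instability need not appear in weakly coupled examples.

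## V. Case Studies

In both constructions, $\sigma_0=1$ and each agent has one scalar input.

### A. Divergence on a Line: Proof of Theorem 1

*The system.* Put $S=2\ell+8$, $m=4S$ and $\Phi=I$. Place three scalar states at each site $k=0,\dots,N$, with coordinate vectors $a_k,b_k,\xi_k$, and collect them in a vector $y^+$. For $0\le k<N$, define

$$p_k=\frac{b_k-a_{k+1}}{\sqrt2},\qquad q_k=\frac{b_k+a_{k+1}}{\sqrt2},\qquad A_+=\sum_{k}p_k(mq_k+\xi_k+\xi_{k+1})^\top .$$

Then $A_+\in\mathcal M^1$ and $A_+^2=0$. Let $y^-$ be a mirror copy on the sites $0,-1,\dots,-N$, so that site $0$ holds states of both copies. Omitting the noise terms, set

$$y^\pm(t+1)=\pm A_+y^\pm(t).$$

The two processes are independent, and both have covariance $\Xi_+=I+A_+A_+^\top$.

Add scalar states $v_k$ for $|k|\le\ell+1$. Store $v_k$ at site $k$, except that $v_{\pm(\ell+1)}$ is stored at site $\pm\ell$. Their dynamics are

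$$v_0(t+1)=u_0(t)+p_0^\top\big(y^+(t)+y^-(t)\big),\qquad v_{\pm k}(t+1)=v_{\pm(k-1)}(t)\quad(k\ge1).$$

The other inputs do not enter the dynamics. Every agent pays $\|x_i\|^2+u_i^2$. In addition, agent $\ell$ pays $(v_\ell+v_{\ell+1})^2$, and agent $-\ell$ pays $(v_{-\ell}-v_{-\ell-1})^2$.

*An invariant family of gains.* Consider the gains under which $u_0$ has mean $-D(y^++y^-)$ for a row vector $D$, and all other inputs have mean zero. The family contains $K_0=0$. Along a noiseless trajectory, $v_0$ takes the values

$$\phi_0=v_0,\qquad \phi_1=u_0+p_0^\top(y^++y^-),\qquad \phi_2=(p_0^\top-D)A_+(y^+-y^-),$$

and is zero afterwards. Hence $(A-BK)^{\ell+4}=0$, and Assumption 1 holds.

Only $\phi_1$ depends on $u_0$. The terms of $\sum_jQ^j$ that depend on $u_0$ are

$$u_0^2+(S-1)\phi_1^2+\underbrace{2\phi_1(\phi_0+\phi_2)}_{\text{from agent }\ell}-\underbrace{2\phi_1(\phi_0+\phi_2)}_{\text{from agent }-\ell}.$$

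Since $\kappa\ge\ell+2$, all contributing agents see the sites $0,\pm1$. Truncation therefore changes only $\phi_2$. Agent $\ell$ sees $y^+$ up to index $\kappa+\ell$ and $y^-$ up to index $\kappa-\ell$. For agent $-\ell$ the two limits are exchanged.

Let $\chi$ be the indicator of $(\kappa-\ell,\kappa+\ell]$, and let $E$ be the coordinate projection onto these sites. Then

$$\tfrac12\,\partial_{u_0}\sum_j\hat Q^j=u_0+(S-1)\phi_1+(p_0^\top-D)A_+E(y^++y^-). \tag{10}$$

Put $\Delta=D-(1-1/S)p_0^\top$. Since $p_0^\top A_+E=0$, the conditional mean of (10) given $x$ is $-e(y^++y^-)$, where

$$e=S\Delta+\Delta A_+E .$$

The gain on each $v_k$ stays zero, because

$$\operatorname{Cov}(y^++y^-,v_k)=\big(A_+^{|k|+1}+(-A_+)^{|k|+1}\big)\Xi_+(p_0-D^\top)=0 .$$

For $i\ne0$, the critics depend on $u_i$ only through $u_i^2$, so those rows stay zero as well. The family is thus invariant. By (3), the algorithm is exactly the linear recursion

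$$\Delta\leftarrow\Delta-2\eta\,e\,\Xi_+P_r, \tag{11}$$

where $P_r$ projects onto the sites $0,\dots,r$.

Without truncation, the same calculation holds with $E=0$ and $P_r=I$. So $\Delta=0$ is a stationary point of $J$ and is therefore $K^*$. It lies in $\mathcal M^1$. The centralized flow is $\dot\Delta=-2S\Delta\Xi_+$, which verifies Assumption 2 and completes (i).

*An unstable mode.* Let $\delta_k=\Delta p_k$. We have $q_j^\top Ep_k=0$ for $j\ne k$, and $q_k^\top Ep_k=(\chi(k)-\chi(k+1))/2$. Hence

$$ep_k=\lambda_k\delta_k,\qquad \lambda_k=S+2S\big(\chi(k)-\chi(k+1)\big).$$

Thus $\lambda_{\kappa-\ell}=-S$, and every other $\lambda_k$ is positive. Also $\Xi_+p_k=\sum_j\Theta_{jk}p_j$, where $\Theta\succeq I$ is tridiagonal with diagonal entries $m^2+3$ and off-diagonal entries $1$.

We claim that the row vector $\delta$ satisfies

$$\delta\leftarrow\delta(I-2\eta\Lambda\tilde\Theta\Omega),\qquad \Lambda=\operatorname{diag}(\lambda_k). \tag{12}$$

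If $r\ge N$, this follows from (11) with $\tilde\Theta=\Theta$ and $\Omega=I$.

If $r<N$, only $\delta_0,\dots,\delta_r$ can be nonzero. We have $P_rp_k=p_k$ for $k<r$, and

$$P_rp_r=\tfrac12(p_r+q_r),\qquad \Xi_+q_r=q_r,\qquad \Delta q_r=\delta_r .$$

So $eq_r=\lambda'\delta_r$ with $\lambda'=S+mq_r^\top Eq_r>0$. Since $r>\kappa-\ell$, we also have $\lambda_r>0$. Then (12) holds with $\Omega=\operatorname{diag}(1,\dots,1,\frac12)$, where $\tilde\Theta$ is the restriction of $\Theta$ to $0,\dots,r$ with $\lambda'/\lambda_r$ added to its last diagonal entry.

In both cases $\tilde\Theta\succeq I$. The matrix $\Lambda\tilde\Theta\Omega$ is similar to the symmetric matrix $\tilde\Theta^{1/2}\Omega\Lambda\tilde\Theta^{1/2}$. Test the latter on column $\kappa-\ell$ of $\tilde\Theta^{-1/2}$. This vector has norm at most one and gives the value $-S$. So there is an eigenvalue $-\gamma\le-S$.

*The mode is excited.* Let $f$ be a corresponding right eigenvector of $\Lambda\tilde\Theta\Omega$. This matrix is tridiagonal with nonzero off-diagonal entries, so $f_0=0$ would force $f=0$. Since $\delta(0)=(-(1-1/S),0,\dots,0)$, we obtain

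$$\delta(t)f=(1+2\eta\gamma)^t\,\delta(0)f,\qquad \delta(0)f\ne0 .$$

By (2), $J(K(t))-J(K^*)\ge\|\delta(t)\|^2$. This proves (ii). ∎

**Remark 2.** The costs above are decoupled, as in [4]. In [1], each local cost is positive definite on the whole 1-hop neighborhood. To meet this condition, replace $\|x_i\|^2$ by $\sum_{j\in\mathcal N_i^1}\|x_j\|^2$. The proof is then unchanged with $S=6\ell+14$. The proof also gives divergence for any positive step sizes with $\sum_t\eta_t=\infty$.

**Remark 3.** The main theorem of [1] is conditional on estimates holding along the whole run. Theorem 1 shows that those hypotheses cannot be replaced by stability of the iterates together with large $\kappa$ and $r$.

### B. Instability on a Cycle: Proof of Theorem 2

*The system.* Each agent has four scalar states. Omitting the noise terms, their dynamics are

$$a_i(t+1)=0,\qquad b_i(t+1)=a_i(t),\qquad f_i(t+1)=b_i(t),\qquad v_i(t+1)=u_i(t).$$

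All noises have unit variance. Those entering $a_i$ and $v_i$ have covariance $1/2$, and all other pairs are independent. With $m=100$, set

$$c_i=u_i^2+\sum_{k\in\mathcal N_i^1}\|x_k\|^2+2(v_i-mf_i)^2+\sum_{k=i\pm1}(v_k+mf_k)^2 .$$

The coefficient $\gamma_{jk}$ of $v_kf_k$ in $c_j$ is $-4m$ for $j=k$, is $2m$ for $j=k\pm1$, and is zero otherwise. These terms cancel in the total cost, so $K^*=0$.

*Part (i).* Along a noiseless trajectory,

$$v_k(1)=u_k,\qquad f_k(1)=b_k,\qquad v_k(2)=-(Kx(1))_k,\qquad f_k(2)=a_k,$$

and $f_k(t)=0$ for $t\ge3$. The part of $Q^j$ of order zero in $K$ involves only $\mathcal N_j^1$. Its first-order part is

$$-\sum_k\gamma_{jk}\,a_k\,(Kx(1))_k .$$

For $i\in\mathcal N_j^\kappa$, the terms of these two parts containing $u_i$ involve no variable outside $\mathcal N_j^\kappa$. At $K=0$ the agents are independent, so the conditional means of the outside variables are $O(\|K\|)$. It follows that all three critics give

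$$\partial_{u_i}\sum_{j\in\mathcal N_i^\kappa}\hat Q^j=16u_i-\sum_k\Gamma_{ik}K_{k,v_i}a_k+O(\|K\|^2),\qquad \Gamma_{ik}=\sum_{j\in\mathcal N_i^\kappa}\gamma_{jk}.$$

Here $K_{k,v_i}$ is the gain of agent $k$ on $v_i$. In particular, $h(0)=0$.

If $d(i,k)=\kappa$, the ball $\mathcal N_i^\kappa$ contains $k$ and exactly one of its neighbors. So $\Gamma_{ik}=\Gamma_{ki}=-2m$.

At $K=0$, the pair $(a_k,v_k)$ is uncorrelated with all other states, and its covariance has rows $(1,\frac12)$ and $(\frac12,2)$. Let $i$ and $k$ each apply the gain $(d_1,d_2)$ to the other's pair $(a,v)$. By (3), this two-dimensional space is invariant under $h'(0)$, which acts on it as right multiplication by

$$\begin{bmatrix}16&0\\-200&16\end{bmatrix}\begin{bmatrix}1&1/2\\1/2&2\end{bmatrix}=\begin{bmatrix}16&8\\-192&-68\end{bmatrix}.$$

The eigenvalues are $-26\pm\sqrt{228}$, both below $-10$. There are $n$ pairs of agents at distance $\kappa$, which proves (i).

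*Part (ii).* Partition the cycle into pairs $(i,i+\kappa)$. Consider the gains under which each pair applies one common $2\times8$ matrix to its own states.

Different pairs are then independent, and each $c_j$ is a sum of single-agent terms. With critic (E), this 16-dimensional space is therefore invariant. Each agent counts all the cost terms of its own variables, and a fixed part of those of its partner. So the restricted update is a rational map that does not depend on $n$, $\kappa$ or $r$.

Its derivative at zero has an eigenvalue larger than one, and is invertible for all but finitely many $\eta$. We apply the center-stable manifold theorem [19, Theorem III.7], as in [11]. It gives a neighborhood of zero such that the orbits remaining in it lie on a submanifold of positive codimension.

A rational map whose Jacobian determinant is not identically zero pulls null sets back to null sets. Hence almost every orbit either leaves the stabilizing set or lies outside this neighborhood infinitely often. At those times $\|K\|_F^2/n$ is bounded below by a constant depending only on $\eta$, and (2) gives (ii). ∎

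## VI. Conclusions and Future Works

An exponentially small truncation error does not make distributed policy gradient converge. With hard truncation, the communication range must in general exceed the control range by a system-dependent constant. A taper of constant width removes this requirement. With either choice, Algorithm 1 reaches an exponentially small gap under arbitrarily strong coupling, at a rate independent of the network size.

Several questions remain. We do not know whether Assumption 2 follows from Assumption 1, so for general heterogeneous networks our unconditional guarantee uses the warm-up. Theorem 3 does not cover critic (S), or graph families of exponential growth such as regular trees. Finally, our analysis uses exact expectations, and a finite-sample version remains to be developed.

## Appendix A: Helper Definitions and Lemmas

With $U_i$ as in Lemma 4, define

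$$\omega_s(X)=\max_{i,\pm}\|U_i^{\pm s}XU_i^{\mp s}-X\|,\qquad \|X\|_{(s)}=\|X\|+\omega_s(X).$$

**Lemma 7.**

(a) We have $\omega_s(X^\top)=\omega_s(X)$ and $\omega_s(XY)\le\omega_s(X)\|Y\|_{(s)}+\|X\|\omega_s(Y)$. Hence $\|\cdot\|_{(s)}$ is submultiplicative.

(b) For $0<s\le\alpha$, we have $\omega_s(X)\le(s/\alpha)|X|_\alpha$. For all $s>0$, we have $|X|_{s/2}\le C\mathcal Z(s/2)\|X\|_{(s)}$.

(c) In any submultiplicative norm, $\|F^t\|\le C_1\gamma^t$ for all $t\ge0$ implies

$$\|(F+Y)^t-F^t\|\le C_1\big[(\gamma+C_1\|Y\|)^t-\gamma^t\big].$$

In particular, if $\|F^t\|\le Ce^{-ct}$ and $\omega_s(F)$ is below a constant, then $\omega_s(F^t)\le C'\omega_s(F)e^{-c't}$.

*Proof.* Part (a) holds because conjugation respects products.

For (b), conjugation multiplies block $(a,b)$ by a number whose distance from one is at most $e^{sd(a,b)}-1\le(s/\alpha)e^{\alpha d(a,b)}$. This gives the first bound. The $(a,b)$ block of $U_b^sXU_b^{-s}$ is $e^{sd(a,b)}X_{ab}$, which gives the second.

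For (c), expand the power. Each term with $k$ factors $Y$ has norm at most $C_1^{k+1}\gamma^{t-k}\|Y\|^k$. For the last assertion, take $F+Y=U_i^{\pm s}FU_i^{\mp s}$. ∎

The matrices $A$, $B$, $\Psi$, $K_0$ and $W^\lambda=\sum_jW_j^\lambda$ have bounded norm and bounded range. Each therefore has $|X|_1\le C$, and $\omega_s(X)\le Cs$ for $s\le1$.

## Appendix B: Proofs of the Localization Lemmas

### A. Proof of Lemma 1

Consider the noiseless problem with $u=-K_0x+v$ and $v\in\ell^2$. Its trajectory is $z=\mathcal Ox(0)+\mathcal Tv$, where $\|\mathcal O\|+\|\mathcal T\|\le C$ by Assumption 1(b). Since $z^\top W^\lambda z\ge c\|u+K_0x\|^2$, we have

$$\mathcal H_\lambda:=\mathcal T^\top W^\lambda\mathcal T\succeq cI .$$

The unique minimizer is $v=-\mathcal H_\lambda^{-1}\mathcal T^\top W^\lambda\mathcal Ox(0)$. By the principle of optimality, it is generated by the feedback

$$K_\lambda^*=K_0+\big[\mathcal H_\lambda^{-1}\mathcal T^\top W^\lambda\mathcal O\big]_{t=0}. \tag{13}$$

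This equals $K_0$ at $\lambda=0$ and $K^*$ at $\lambda=1$. Optimality of the first input gives $\mathcal E(H)=0$. Also $H_{uu}\succeq\lambda R+(1-\lambda)I\succeq I/L$.

The optimal trajectory has $\ell^2$ norm at most $C\|x(0)\|$. So $X=\sum_t(F^t)^\top F^t$ satisfies $I\preceq X\preceq CI$ and $F^\top XF=X-I$. This gives $\|F^t\|\le Ce^{-ct}$.

Let $U_i$ act on sequences at every time. For small $s$, Lemma 7(a,c) and summation of the impulse responses give $\omega_s(\mathcal O)+\omega_s(\mathcal T)\le Cs$. Hence $\omega_s(\mathcal H_\lambda)\le Cs$, and a Neumann series gives $\omega_s(\mathcal H_\lambda^{-1})\le Cs$. By (13) and the resolvent identity,

$$\omega_s(K_\lambda^*)\le Cs,\qquad \|K_\lambda^*-K_{\lambda'}^*\|_{(s)}\le C|\lambda-\lambda'| .$$

Fix a small constant $s$. Lemma 7(c) gives $\|F^t\|_{(s)}\le Ce^{-ct}$. Lemma 7(b) then gives regularity and the Lipschitz bound, with $\alpha=s/2$. ∎

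### B. Proof of Lemma 6

*Stability near the optimum.* By Lemmas 1 and 7(b), the optimal closed loop satisfies $\|F^t\|_{(s)}\le Ce^{-ct}$, uniformly for small $s$. By Lemma 7(c), $\nabla J$ is bounded and holomorphic on a $\|\cdot\|_{(s)}$ ball of constant radius around $K^*$. Since $\mathcal E(H)=0$ and $H'=0$ at $K^*$,

$$\nabla J(K^*+D)=2SD\Xi+O(\|D\|_{(s)}^2).$$

The solution of $\dot D=-2SD\Xi$ is

$$D(\tau)=\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint e^{-2\tau\zeta\zeta'}(\zeta-S)^{-1}D(0)(\zeta'-\Xi)^{-1}\,d\zeta\,d\zeta' .$$

Both contours run at a small constant distance from an interval $[c,C]$ containing the spectra of $S$ and $\Xi$. On them, $\operatorname{Re}(\zeta\zeta')$ is bounded below by a positive constant. The matrices $S$ and $\Xi$ are symmetric and have $\omega_s\le Cs$, so both resolvents are bounded in $\|\cdot\|_{(s)}$ for small $s$. Thus $\|D(\tau)\|_{(s)}\le Ce^{-c\tau}\|D(0)\|_{(s)}$.

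Variation of constants now gives a constant $\delta_2>0$, independent of small $s$, such that

$$\|\bar K(\tau_2)-K^*\|_{(s)}\le\delta_2\quad\Longrightarrow\quad\|\bar K(\tau)-K^*\|_{(s)}\le C\delta_2e^{-c(\tau-\tau_2)}\quad(\tau\ge\tau_2). \tag{14}$$

Decrease $\delta_2$ so that Lemma 7(c) gives $\|F^t\|_{(s)}\le Ce^{-ct}$ for all the gains on the right of (14).

*The initial interval.* By Assumption 2, choose a constant $\tau_2$ with $\|\bar K(\tau_2)-K^*\|\le\delta_2/2$. As long as $s+\omega_s(\bar K)$ is below a constant, Assumption 2 and Lemma 7(a,c), applied to the series for $H$ and $\Xi$, give

$$\omega_s(\nabla J(\bar K))\le C\big(s+\omega_s(\bar K)\big).$$

Gronwall's inequality and continuity give $\omega_s(\bar K(\tau))\le Cs$ on $[0,\tau_2]$ for all small $s$.

Fix a constant $s$ so small that the hypothesis of (14) holds and Lemma 7(c) applies on $[0,\tau_2]$. Then, for all $\tau\ge0$,

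$$\|(A-B\bar K(\tau))^t\|_{(s)}\le Ce^{-ct},\qquad \|\bar K(\tau)-K^*\|_{(s)}\le Ce^{-c\tau}.$$

Lemma 7(b) completes the proof. ∎
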